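# Extremal Logic Programs with Default, Weak and Strict Negations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much Yamasaki's logic programs with default, weak and strict negations can express, for finite ground programs over $n$ atoms with no auxiliary atoms. The sets of fixpoints of his semantic equations are characterized for all three negations and for any two of them. With all three, the largest number of fixpoints is the central trinomial coefficient, of order $3^n/\sqrt n$. With default negation and just one other, it lies between $2^n/11$ and $0.8\cdot 2^n$ for large $n$. When the negative premises of his proof procedure are read as in stable model semantics, the largest number of outcomes of the procedure is the central multinomial coefficient, of order $3^n/n$. Under the Strong Exponential Time Hypothesis, the base 3 of exhaustive search cannot be lowered, even for deciding whether a fixpoint or an outcome exists.

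## 1 Introduction

The number of models that a program can have measures both the expressive power of a semantics and the cost of searching through it. For 2-valued stable models, the models form an antichain, and every antichain of subsets of a finite set occurs (Cholewiński and Truszczyński 1999). Worst-case bounds are known in terms of clauses (Cholewiński and Truszczyński 1999) and of atoms (Lonc and Truszczyński 2004). In 3-valued logic, there are upper bounds in terms of the dependency graph (Trinh, Benhamou, Soliman and Fages 2025). For argumentation, there are an exact count (Ulbricht 2021) and characterizations of the realizable sets of interpretations (Linsbichler, Pührer and Strass 2016). None of these works treats several 3-valued negations in one program.

Such programs are the subject of (Yamasaki 2005), where default ($not$), weak ($\sim_w$) and strict ($\sim_s$) negations are used together. All three exchange **t** and **f**, and they differ on the undefined value:

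$$not\ \mathbf u=\mathbf u,\qquad \sim_w\mathbf u=\mathbf t,\qquad \sim_s\mathbf u=\mathbf f.$$

As an illustration, consider a meeting with possible speakers $a,b$ and possible rooms $c,d$.

(i) A speaker is invited unless the other one is.

(ii) Neither speaker is ever ruled out.

(iii) The use of a room stays undecided if the other room is ruled out, and is ruled out otherwise.

These statements are expressed by the following pairs of clauses, respectively.

(a) $invited(a)\leftarrow\ \sim_w invited(b)$; $\quad invited(b)\leftarrow\ \sim_w invited(a)$

(b) $invited(a)\leftarrow not\ invited(a)$; $\quad invited(b)\leftarrow not\ invited(b)$

(c) $used(c)\leftarrow not\ used(c),\sim_s used(d)$; $\quad used(d)\leftarrow not\ used(d),\sim_s used(c)$

There are four solutions. The speakers have values $(\mathbf t,\mathbf u)$ or $(\mathbf u,\mathbf t)$, and the rooms have values $(\mathbf u,\mathbf f)$ or $(\mathbf f,\mathbf u)$. By *Theorem* 3.1 below, any program over these atoms with these solutions needs all three negations.

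Yamasaki defines solutions as fixpoints of a pair of semantic equations, and proves that they are 3-valued models. He also gives rules for success and failure, proves them sound, and proposes to implement them by testing all pairs of sets of atoms. We ask how far these results can be improved:

(i) Can one of the negations be dropped?

(ii) Can a program be rewritten so that the procedure yields all its fixpoints?

(iii) Can the exhaustive test be made much faster?

Throughout, programs are finite and ground, and rewriting may not add atoms. Two of the rules have negative premises. We read these as in stable model semantics, and call the resulting interpretations the *outcomes* of the procedure (*Definition* 2.3). Every statement about the procedure refers to this reading.

Let $\beta_n=\binom n{\lfloor n/2\rfloor}$, let $\tau_n$ be the coefficient of $z^n$ in $(1+z+z^2)^n$, and let $\mu_n$ be the maximum of $n!/(i!\,j!\,k!)$ over $i+j+k=n$. Their orders are $2^n/\sqrt n$, $3^n/\sqrt n$ and $3^n/n$, respectively. Our main result is Table 1.

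Table 1. Largest numbers of solutions over $n$ atoms

| Negations allowed | Fixpoints | Outcomes |
|---|---|---|
| $\sim_w$ alone, or $\sim_s$ alone | $\beta_n$ | $\beta_n$ |
| $\sim_w$ and $\sim_s$ | $\beta_n$ | $\mu_n$ |
| $not$ and one of $\sim_w,\sim_s$ | $\Theta(2^n)$ | $\beta_n$ |
| all three | $\tau_n$ | $\mu_n$ |

The first two entries for fixpoints are the classical bound for stable models. The least expected entry is $\Theta(2^n)$. There the true set of a fixpoint determines its false set, and the false set must grow strictly whenever the true set grows. Nevertheless, a constant fraction of all sets can be true sets of one program. We prove this by adapting a random monotone formula due to Talagrand (1996).

All three questions have negative answers. Dropping any negation loses an exponential factor in the number of fixpoints. The fraction of the fixpoints that rewriting can turn into outcomes is of order $1/n$ in the worst case. Under the Strong Exponential Time Hypothesis, the existence of a solution cannot be decided in time $(3-\varepsilon)^n$ times a polynomial.

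Section 2 fixes notation and reviews the equations and the rules. Section 3 characterizes and counts the fixpoints. Section 4 deals with the procedure and with running time. Section 5 lists what remains open.

## 2 Programs with Three Negations

### 2.1 Program and 3-Valued Interpretation

We fix a set $V$ of $n\ge1$ atoms, which serves as the Herbrand base, and write $\overline X$ for $V-X$. A program over $V$ is a finite set of clauses

$$A\leftarrow X_0,\ not\ X_1,\ \sim_w X_2,\ \sim_s X_3, \tag{1}$$

where $A\in V$ and $X_0,\ldots,X_3\subseteq V$. A negation applied to a set abbreviates the sequence of its negated members. Truth values are ordered by $\mathbf f<\mathbf u<\mathbf t$. A body takes the minimum of the values of its literals, and the empty body takes **t**.

*Definition 2.1*
An interpretation is a pair $v=(T_v,F_v)$ of disjoint subsets of $V$, called its true set and its false set. The atoms of $D_v=\overline{T_v\cup F_v}$ are undefined, and $v$ is *total* if $D_v=\emptyset$. The truth order $\le$ and the knowledge order $\sqsubseteq$ are given by

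$$v\le v'\Leftrightarrow T_v\subseteq T_{v'}\text{ and }F_{v'}\subseteq F_v,\qquad v\sqsubseteq v'\Leftrightarrow T_v\subseteq T_{v'}\text{ and }F_v\subseteq F_{v'}.$$

We write $G_v$ for the body $\sim_w D_v,\ \sim_s F_v$. Under an interpretation $x$, the value of $G_v$ is **t** if $x\le v$, and **f** otherwise.

Two classical theorems are used. The largest antichain of subsets of $V$ has $\beta_n$ members (Sperner 1928). In a finite product of finite chains, a middle rank is an antichain of largest size (de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk 1951). Hence the largest $\le$-antichain of interpretations has $\tau_n$ members.

*Lemma 2.1*
Let $\mathcal S$ be a nonempty antichain of subsets of $V$. Then $X=\bigcup\{S\in\mathcal S\mid X\subseteq S\}$ if and only if $X\in\mathcal S$.

*Proof*
Members of $\mathcal S$ clearly satisfy the equation. Let $X$ satisfy it. If $X\subseteq S$ for some $S\in\mathcal S$, the equation gives $X=S$. Otherwise it gives $X=\emptyset$, which is contained in every member of $\mathcal S$, a contradiction. □

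### 2.2 Semantic Equations and Rule Closure, Reviewed

For $I,J,K\subseteq V$, let $\Sigma_P(I,J,K)$ be the least model of the definite clauses $A\leftarrow X_0$ obtained from those clauses (1) of $P$ with $X_1\subseteq I$, $X_2\subseteq J$ and $X_3\subseteq K$. This mapping is monotonic in each argument.

*Definition 2.2* (Yamasaki 2005, Definition 3.3)
The set $Fix(P)$ of *fixpoints* of $P$ consists of the interpretations $(T,F)$ with

$$T=\Sigma_P(F,\overline T,F),\qquad \overline F=\Sigma_P(\overline T,\overline T,F).\tag{2}$$

*Lemma 2.2*
Let $P$ have no positive body literals. Then $x\in Fix(P)$ if and only if, under $x$, each atom has the maximum of the values of the bodies of its clauses. The maximum of no values is **f**.

*Proof*
The right-hand sides of (2) are the sets of heads of the clauses whose bodies are true, and not false, respectively. □

We turn to the rules (a), (b) and (i)–(x) of (Yamasaki 2005, Section 4). Rule (iv) lets $\sim_w A$ succeed when $A$ does not succeed. Rule (x) lets $\sim_s A$ fail when $A$ does not fail. Because of these two premises, the rules need not have a least closed set. Following the idea of Gelfond and Lifschitz (1988), we evaluate these two premises in a candidate pair, take the least closure, and require it to reproduce the candidate. Every success and failure then has a well-founded derivation, as is needed when Yamasaki's soundness proof applies the rules backwards. On atoms, this reading takes the following form.

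*Definition 2.3*
For an interpretation $x$, let $\Psi_P(x)$ be the componentwise least pair $(I,J)$ of subsets of $V$ closed under two rules.

(R1) $A\in I$, if some clause (1) with head $A$ has $X_0\subseteq I$, $X_1\cup X_3\subseteq J$ and $X_2\cap T_x=\emptyset$.

(R2) $A\in J$, if every clause (1) with head $A$ is *blocked*, that is, has $X_0\cap J\ne\emptyset$, or $(X_1\cup X_2)\cap I\ne\emptyset$, or $X_3\not\subseteq F_x$.

The set $Out(P)$ of *outcomes* of $P$ consists of the interpretations $x$ with $\Psi_P(x)=x$.

Here (R1) gathers the rules (a) and (i)–(v), while (R2) gathers (b) and (vi)–(x).

## 3 Bounds for Model Theory

We first determine which sets of interpretations are sets of fixpoints. Two conditions on a set $\mathcal A$ of interpretations are needed.

(W) For distinct $v,v'\in\mathcal A$, $T_v\subseteq T_{v'}$ implies $F_v\subsetneq F_{v'}$.

(S) For distinct $v,v'\in\mathcal A$, $F_v\subseteq F_{v'}$ implies $T_v\subsetneq T_{v'}$.

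Either condition makes $\mathcal A$ a $\le$-antichain. Under (W) a member is determined by its true set, and under (S) by its false set. Part (d) of the next theorem is the known result on stable models (Cholewiński and Truszczyński 1999) in the present notation.

*Theorem 3.1*
A set $\mathcal A$ of interpretations equals $Fix(P)$

(a) for some program $P$ over $V$ if and only if it is a $\le$-antichain;

(b) for some such $P$ without strict negation if and only if it satisfies (W);

(c) for some such $P$ without weak negation if and only if it satisfies (S);

(d) for some such $P$ without default negation if and only if it is a $\le$-antichain of total interpretations. In this case either $\sim_w$ or $\sim_s$ alone suffices.

*Proof*
We begin with necessity. If $v\le v'$ are fixpoints, then (2) and monotonicity give $T_{v'}\subseteq T_v$ and $\overline{F_{v'}}\subseteq\overline{F_v}$, so $v=v'$. Thus $Fix(P)$ is a $\le$-antichain.

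Without strict negation, $\Sigma_P$ ignores its third argument. By the second equation, $T_v\subseteq T_{v'}$ then implies $F_v\subseteq F_{v'}$. Equality here would give $v\le v'$, so (W) holds. Without weak negation, $\Sigma_P$ ignores its second argument, and the first equation gives (S) in the same way. Without default negation, the two right-hand sides of (2) coincide, so fixpoints are total.

For sufficiency, note that neither $\{A\leftarrow\ \sim_w A\}$ nor $\{A\leftarrow\ \sim_s A\}$ has a fixpoint. So let $\mathcal A\ne\emptyset$. In the programs below, $v$ ranges over $\mathcal A$, and *Lemma* 2.2 applies.

(a) Take the clauses

$$A\leftarrow G_v\quad(A\in T_v),\qquad A\leftarrow not\ A,\ G_v\quad(A\in D_v).$$

Under $x\in\mathcal A$, the body $G_v$ is false for all $v\neq x$. The clauses for $v=x$ give **t** on $T_x$ and **u** on $D_x$. Hence $x$ is a fixpoint.

Conversely, let $x$ be a fixpoint. If every $G_v$ were false, then every atom would be false, and so $x\le v$ for all $v$, a contradiction. Hence $x\le v$ for some $v$. The first clauses make every atom of $T_v$ true. The second clauses prevent any atom of $D_v$ from being false. Thus $v\le x$, and $x=v$.

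(b) Choose $v_0\in\mathcal A$ whose true set is minimal under inclusion, and take the clauses

$$\begin{array}{lll}
\text{(b1)}&A\leftarrow not\ F_v,\ \sim_w D_v&(A\in T_v),\\
\text{(b2)}&A\leftarrow not\ \overline{T_v}&(A\in D_v),\\
\text{(b3)}&A\leftarrow\ \sim_w\overline{T_{v_0}}&(A\in T_{v_0}).
\end{array}$$

Under any $x$, the bodies (b1) and (b2) are not false exactly when $T_x\subseteq T_v$. The body (b1) is true exactly when $x\le v$. If the body (b2) is true, then $x\le v$ and its head lies in $F_x$. The body (b3) is true if $T_x\subseteq T_{v_0}$, and false otherwise.

Let $x\in\mathcal A$. The heads of the bodies that are not false form the set $\bigcup\{\overline{F_v}\mid T_x\subseteq T_v\}$, which is $\overline{F_x}$ by (W). The only true bodies are (b1) for $v=x$, and (b3) if $x=v_0$. Their heads form $T_x$. Hence $x$ is a fixpoint.

Conversely, let $x$ be a fixpoint. If $x\le v$ for some $v$, then (b1) gives $T_x=T_v$. Otherwise no body (b1) or (b2) is true, so $T_x\subseteq T_{v_0}$, and then (b3) gives $T_x=T_{v_0}$. In both cases $x$ has the true set of a member of $\mathcal A$. Since $Fix(P)$ contains $\mathcal A$ and satisfies (W), $x$ is that member.

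(c) Take the clauses

$$\begin{array}{lll}
\text{(c1)}&A\leftarrow\ \sim_s F_v&(A\in T_v),\\
\text{(c2)}&A\leftarrow not\ D_v,\ \sim_s F_v&(A\in D_v),\\
\text{(c3)}&A\leftarrow\ \sim_s X&(A\in X,\text{ where }X\subseteq V\text{ is contained in no }F_v).
\end{array}$$

The bodies (c1) and (c3) are never undefined. The body (c2) is not false under $x$ exactly when $x\le v$.

Let $x\in\mathcal A$. The bodies (c3) are false. The heads of the true bodies (c1) form the set $\bigcup\{T_v\mid F_v\subseteq F_x\}$, which is $T_x$ by (S). The bodies (c2) are undefined for $v=x$ and false otherwise. Hence $x$ is a fixpoint.

Conversely, let $x$ be a fixpoint. If $x\le v$ for some $v$, then (c1) and (c2) give $F_x=F_v$. Then $x=v$, because $Fix(P)$ contains $\mathcal A$ and satisfies (S). Otherwise all bodies (c2) are false, so $x$ is total. No body (c3) is true, since its head would be both true and false. Therefore $F_x\subseteq F_{v'}$ for some $v'\in\mathcal A$, and (S) gives

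$$T_x=\bigcup\{T_v\mid F_v\subseteq F_x\}\subseteq T_{v'}.$$

Thus $x\sqsubseteq v'$. As $x$ is total, $x=v'$.

(d) Take the clauses $A\leftarrow\ \sim_w F_v$ for $A\in T_v$, or the same clauses with $\sim_s$. All fixpoints are total. A total $x$ is a fixpoint exactly when $T_x=\bigcup\{T_v\mid T_x\subseteq T_v\}$, and *Lemma* 2.1 applies. □

Let $g_n$ be the largest size of a set satisfying (W). Exchanging true and false sets shows that $g_n$ is also the largest size under (S). We bound $g_n$ from above by the permutation method of Lubell (1966).

*Lemma 3.1*
If $\mathcal A$ satisfies (W), then

$$\sum_{v\in\mathcal A}|F_v|\le\lceil n/2\rceil\beta_n\qquad\text{and}\qquad|\mathcal A|\le(1+\sqrt{n+1})\,\beta_n.$$

*Proof*
Order $V$ uniformly at random. For $v$ with $F_v\ne\emptyset$, let $E_v$ be the event that $T_v$ is an initial segment and the next atom lies in $F_v$.

These events are disjoint. Indeed, if $E_v$ and $E_{v'}$ both occur for distinct $v,v'$, then, say, $T_v\subsetneq T_{v'}$. The atom following $T_v$ lies in $T_{v'}$ and also in $F_v\subseteq F_{v'}$, which is impossible.

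With $t=|T_v|$, we have

$$\Pr(E_v)=\frac{|F_v|}{(n-t)\binom nt}=\frac{|F_v|}{n\binom{n-1}t}\ge\frac{|F_v|}{\lceil n/2\rceil\beta_n}.$$

Summing over $v$ gives the first inequality.

By (W), members whose false sets have the same size have incomparable true sets. So each size of false set is shared by at most $\beta_n$ members. Write $|\mathcal A|=c\beta_n$, where we may suppose $c\ge1$. At least $(c-h)\beta_n$ members have $|F_v|\ge h$. Hence

$$\sum_v|F_v|\ge\beta_n\sum_{h\ge1}\max(c-h,0)\ge\beta_n\frac{(c-1)^2}2.$$

With the first inequality, this gives $(c-1)^2\le n+1$. □

For the lower bound, we use about $2^{\sqrt n}$ random conjunctions of about $\sqrt n$ atoms each, as in (Talagrand 1996). With constant probability, a typical set contains none of them but misses many by a single atom. We declare such missing atoms false. To make the false set grow strictly, we admit the missing atoms block by block, with one new block for each size of the true set.

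*Lemma 3.2*
For all sufficiently large $n$, $g_n\ge2^n/11$.

*Proof*
Put $k=\lfloor\sqrt n\rfloor$ and $N=2^{k-1}$. Fix disjoint blocks $B_1,\ldots,B_k\subseteq V$ of $k$ atoms each, and put

$$\ell_j=\lfloor(n-k)/2\rfloor+j\qquad(1\le j\le k).$$

Choose $N$ *terms*, each a sequence of $k$ atoms, with all entries independent and uniform in $V$. A term is *inside* a set $T$ if all its entries lie in $T$. It *points from $T$ to $A$* if exactly one of its $k$ entries lies outside $T$, and that entry is $A$.

A set $T$ of size $\ell_j$ is *good* if no term is inside $T$ and some term points from $T$ to an atom of $B_j$. For such a set, define

$$F(T)=\{A\in B_1\cup\cdots\cup B_j\mid\text{some term points from }T\text{ to }A\}.$$

This set is disjoint from $T$.

(1) We show that the pairs $(T,F(T))$, for good $T$, satisfy (W). Let $T\subsetneq T'$ be good, of sizes $\ell_j<\ell_{j'}$. Suppose that a term points from $T$ to $A$. Its other entries lie in $T'$, and it is not inside $T'$, so it also points from $T'$ to $A$. Hence $F(T)\subseteq F(T')$. The inclusion is proper, because $F(T')$ meets $B_{j'}$ and $F(T)$ does not.

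(2) We estimate the probability that a fixed set $T$ of size $\ell_j$ is good. A single term is inside $T$ with probability $p$, and points from $T$ to an atom of $B_j$ with probability $q$, where

$$p=\Big(\frac{\ell_j}n\Big)^k,\qquad q=k\Big(\frac{\ell_j}n\Big)^{k-1}\frac{|B_j-T|}n=p\,\frac{k\,|B_j-T|}{\ell_j}.$$

These two events are disjoint, so

$$\Pr(T\text{ is good})=(1-p)^N-(1-p-q)^N.$$

Call $T$ *balanced* if $|B_j-T|$ differs from $k/2$ by at most $k^{2/3}$. For a uniformly chosen set of size $\ell_j$, the number $|B_j-T|$ is hypergeometric, with mean $k/2+O(1)$ and variance at most $k/4$. By Chebyshev's inequality, all but a fraction $O(k^{-1/3})$ of the sets of size $\ell_j$ are balanced.

Write $\ell_j=(n+s\sqrt n)/2$, so that $|s|\le1$. Uniformly in $j$ and in balanced $T$,

$$Np=\tfrac12\big(1+s/\sqrt n\big)^k=\tfrac12e^s+o(1),\qquad q=(1+o(1))\,p.$$

Since $Np^2\to0$, we obtain

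$$\Pr(T\text{ is good})=y(1-y)+o(1),\qquad\text{where }y=\exp(-e^s/2).$$

For $|s|\le1$ we have $0.25<y<0.833$, and hence $y(1-y)>0.139$.

(3) By the central limit theorem, the fraction of subsets of $V$ with size among $\ell_1,\ldots,\ell_k$ tends to the standard normal measure of $[-1,1]$, which exceeds $0.68$. The expected number of good sets is therefore at least $(0.139\cdot0.68-o(1))2^n$. This exceeds $2^n/11$ for large $n$. Some choice of terms gives at least the expected number, and (1) applies to that choice. □

*Theorem 3.2*
The largest number of fixpoints of a program over $n$ atoms is

(a) $\tau_n$, if all three negations are allowed;

(b) $g_n$, if default negation and just one of the others are allowed, where $2^n/11\le g_n\le0.8\cdot2^n$ for all sufficiently large $n$;

(c) $\beta_n$, if only weak negation, only strict negation, or only these two are allowed.

*Proof*
Combine *Theorem* 3.1 with the antichain theorems of Section 2.1 and with *Lemmas* 3.1 and 3.2. For the constant in (b), note that $(1+\sqrt{n+1})\beta_n/2^n\to\sqrt{2/\pi}<0.8$. □

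The gain of a factor of order $\sqrt n$ in (b) over (c) requires weak negation on almost every atom.

*Corollary 3.1*
Fix $0<\delta\le1$. Suppose that $P$ has no strict negation, and that at most $(1-\delta)n$ atoms occur under weak negation. Then $|Fix(P)|=O(\beta_n)$, with a constant depending only on $\delta$.

*Proof*
Let $K$ be the set of weakly negated atoms. By the first equation of (2), a fixpoint is determined by $F$ and $T\cap K$. Choose $\gamma\in(0,1/2)$ with binary entropy at most $\delta/2$. There are at most $2^{\delta n/2}$ sets of size at most $\gamma n$, so at most $2^{(1-\delta/2)n}$ fixpoints have $|F|\le\gamma n$. By *Lemma* 3.1, at most $\lceil n/2\rceil\beta_n/(\gamma n)$ fixpoints have $|F|>\gamma n$. □

Two small cases illustrate *Theorem* 3.1.

*Example 3.1*
For the meeting in Section 1, two fixpoints share a true set, two share a false set, and none is total. Hence strict, weak and default negations, respectively, are all needed.

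*Example 3.2*
Over three atoms, take the six interpretations that use each truth value once, together with $(\emptyset,\emptyset)$. They form a $\le$-antichain, so some program has exactly these $\tau_3=7$ fixpoints.

## 4 Bounds for Proof Procedure

Outcomes are subject to a second antichain condition, which fixpoints need not satisfy.

*Lemma 4.1*
For every program $P$, the set $Out(P)$ is an antichain for both $\sqsubseteq$ and $\le$. If $P$ has no strict negation, distinct outcomes have incomparable true sets. If $P$ has no weak negation, they have incomparable false sets.

*Proof*
Let $v$ and $v'$ be outcomes.

(1) Enlarging $T_x$ or $F_x$ can only make (R1) and (R2) harder to apply. So $v\sqsubseteq v'$ implies $v'=\Psi_P(v')\sqsubseteq\Psi_P(v)=v$, and $v=v'$.

(2) Without strict negation, $\Psi_P(x)$ depends only on $T_x$. Then $T_v\subseteq T_{v'}$ already implies $v'\sqsubseteq v$. Hence $T_v=T_{v'}$, and $v=\Psi_P(v)=\Psi_P(v')=v'$. Without weak negation, the same argument applies to the false sets.

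(3) Suppose that $v\le v'$. We prove $T_{v'}\subseteq T_v$ by induction on the generation of $\Psi_P(v')$. Let $A$ be added by (R1), using a clause (1). Then $X_0\subseteq T_v$ by the induction hypothesis, $X_1\cup X_3\subseteq F_{v'}\subseteq F_v$, and $X_2\cap T_v\subseteq X_2\cap T_{v'}=\emptyset$. Hence $A\in T_v$.

We prove $F_v\subseteq F_{v'}$ by induction on the generation of $\Psi_P(v)$. Let $A$ be added by (R2). Each clause for $A$ has one of the following:

- an atom of $X_0$ that failed earlier, and so lies in $F_{v'}$;
- an atom of $X_1\cup X_2$ in $T_v$, and so in $T_{v'}$;
- an atom of $X_3$ outside $F_v$, and so outside $F_{v'}$.

Each clause for $A$ is therefore blocked for $v'$ as well, so $A\in F_{v'}$. Altogether, $v=v'$. □

*Lemma 4.2*
Let $\mathcal A$ be a nonempty $\le$-antichain whose true sets all have the same size. Then $\mathcal A=Out(Q)$ for a program $Q$ over $V$ without default negation.

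*Proof*
For each $v\in\mathcal A$, let $Q$ contain the clauses

$$A\leftarrow\ \sim_w\overline{T_v}\quad(A\in T_v),\qquad A\leftarrow A,\ G_v\quad(A\in D_v).$$

Let $\Psi_Q(x)=(I,J)$. Clauses of the second kind add nothing to $I$, so $I=\bigcup\{T_v\mid T_x\subseteq T_v\}$. By *Lemma* 2.1, $I=T_x$ exactly when $T_x$ is the true set of a member of $\mathcal A$. We may thus restrict attention to such $x$.

A clause of the first kind is then blocked exactly when $T_v\ne T_x$. A clause of the second kind is blocked exactly when its head lies in $J$ or $x\not\le v$. Since $J$ is least,

$$\overline J=T_x\cup\bigcup\{D_v\mid v\in\mathcal A,\ x\le v\}.\tag{3}$$

If $x\in\mathcal A$, this gives $J=F_x$, so $x$ is an outcome.

Conversely, suppose that $J=F_x$. If $x\le v$ for some $v\in\mathcal A$, then $T_x=T_v$, and (3) gives $F_x\subseteq F_v$. So $x=v$. If there were no such $v$, then $x$ would be total by (3). It would then lie below any member of $\mathcal A$ with true set $T_x$, a contradiction. □

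*Theorem 4.1*
(a) The largest number of outcomes of a program over $n$ atoms is $\mu_n$. It is attained without default negation.

(b) If weak or strict negation is absent, the largest number is $\beta_n$. It is attained with weak negation alone, and also with strict negation alone.

*Proof*
(a) We use the permutation argument that underlies the multinomial bound of Meshalkin (1963). Order $V$ uniformly at random. For an outcome $v$, consider the event that $T_v$ is an initial segment and $F_v$ is a final segment. Its probability is

$$\frac{|T_v|!\,|D_v|!\,|F_v|!}{n!}\ge\frac1{\mu_n}.$$

If the events for $v$ and $v'$ both occur, then their true sets are comparable and so are their false sets. Thus $v$ and $v'$ are comparable under $\le$ or $\sqsubseteq$, and $v=v'$ by *Lemma* 4.1. The events are disjoint, so $|Out(P)|\le\mu_n$.

For attainment, fix the sizes of $T_v$, $D_v$ and $F_v$ at values that give the maximum $\mu_n$. The $\mu_n$ interpretations with these sizes form a $\le$-antichain, and *Lemma* 4.2 applies.

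(b) The upper bound follows from *Lemma* 4.1 and Sperner's theorem. For attainment, let $\mathcal A$ consist of the total interpretations with $\lfloor n/2\rfloor$ true atoms. Take either program from the proof of *Theorem* 3.1(d), and compute $\Psi_P(x)=(I,J)$ for $x\in\mathcal A$.

With weak negation, (R1) gives $I=T_x$. The clauses for $v$ are then blocked exactly when $v\ne x$, so $J=F_x$. With strict negation, the clauses for $v$ are blocked exactly when $F_v\not\subseteq F_x$, that is, when $v\ne x$. So $J=F_x$, and (R1) gives $I=T_x$. □

Yamasaki's soundness theorem (his Theorem 4.1) yields the first equation of (2) and one inclusion of the second. One might hope to rewrite a program so that the procedure yields exactly its fixpoints. The next theorem determines, within a factor of 2, what fraction of them can be guaranteed.

*Theorem 4.2*
(a) For every program $P$ over $V$, there is a program $Q$ over $V$ with

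$$Out(Q)\subseteq Fix(P)\qquad\text{and}\qquad|Out(Q)|\ge|Fix(P)|/(n+1).$$

(b) There is a program $P$ over $V$ with exactly $\lfloor n/2\rfloor+1$ fixpoints such that no program over $V$ has two of them as outcomes.

*Proof*
(a) If $Fix(P)=\emptyset$, take $Q=\{A\leftarrow\ \sim_w A\}$, which has no outcome. Otherwise, divide the antichain $Fix(P)$ into at most $n+1$ classes by the size of the true set, and apply *Lemma* 4.2 to a largest class.

(b) Take distinct atoms $A_i,A_i'$ for $1\le i\le\lfloor n/2\rfloor$. The interpretations

$$(\{A_1,\ldots,A_j\},\{A_1',\ldots,A_j'\})\qquad(0\le j\le\lfloor n/2\rfloor)$$

form a $\le$-antichain and a $\sqsubseteq$-chain. Apply *Theorem* 3.1(a) and *Lemma* 4.1. □

The programs attaining the bounds of Table 1 have exponential size. We finally show that the base 3 persists for small programs. The Strong Exponential Time Hypothesis (SETH) (Impagliazzo and Paturi 2001) states that there is no $c<2$ such that, for every $k$, satisfiability of $k$-CNF formulas in $m$ variables can be decided in time $O(c^m)$. Our reduction codes groups of Boolean variables by groups of 3-valued atoms, a device taken from (Lokshtanov, Marx and Saurabh 2011). The notation $O^*$ suppresses factors polynomial in $n$ and in the size of the input.

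*Theorem 4.3*
Let $Sol$ stand for either $Fix$ or $Out$, and let $0<\varepsilon<1$.

(a) $Sol(P)$ can be listed in time $O^*(3^n)$. Time $O^*(2^n)$ suffices if weak or strict negation is absent, and for $Fix$ also if default negation is absent.

(b) For infinitely many $n$, there is a program of size $O(n)$ over $n$ atoms with $|Sol(P)|\ge(3-\varepsilon)^n$. The constant in $O(n)$ depends on $\varepsilon$.

(c) Under SETH, it cannot be decided in time $O^*((3-\varepsilon)^n)$ whether $Sol(P)\ne\emptyset$.

*Proof*
(a) Each of the $3^n$ interpretations can be tested in polynomial time. Without strict negation, a choice of $T$ leaves one candidate, computed from (2) or from $\Psi_P$. Without weak negation, the same holds for a choice of $F$. Without default negation, fixpoints are total.

(b) For an integer $b$, put $r=\lfloor\log_2\mu_b\rfloor$. Since $\mu_b\ge3^b/(b+1)^2$, we can fix $b$ with $2^r>(3-\varepsilon)^b$. Let $\mathcal C$ be the antichain of $\mu_b$ interpretations over $b$ atoms from the proof of *Theorem* 4.1(a). By *Theorem* 3.1(a) or *Lemma* 4.2, there is a program $R$ with $Sol(R)=\mathcal C$.

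On a union of copies of $R$ over disjoint sets of atoms, $\Sigma$ and $\Psi$ act on each copy separately. A union of $n/b$ copies therefore has $\mu_b^{n/b}\ge(3-\varepsilon)^n$ solutions.

(c) Let $\varphi$ be a $k$-CNF formula in $m$ variables. Divide the variables into $\lceil m/r\rceil$ groups of size at most $r$. For each group, take a copy of $R$ and fix a mapping from $\mathcal C$ onto the assignments of that group. Take one further atom $Z$.

A clause of $\varphi$ involves $h\le k$ groups. For each such clause, and each choice $v_1,\ldots,v_h\in\mathcal C$ for its groups whose assignments falsify it, add

$$Z\leftarrow\ \sim_w Z,\ G_{v_1},\ldots,G_{v_h},$$

where each $G_{v_i}$ is written in the atoms of its own copy. For fixed $k$, the resulting program $P$ is built in polynomial time. It has $n=b\lceil m/r\rceil+1$ atoms.

The atom $Z$ does not occur in the copies. Hence an interpretation $x$ meets the conditions for a solution at all other atoms exactly when it restricts to a member of $\mathcal C$ on each copy. Such an $x$ codes an assignment, and every assignment is coded. Since $\mathcal C$ is a $\le$-antichain, $G_v$ is true on a copy if $x$ restricts to $v$ there, and false otherwise. There are two cases.

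(1) The coded assignment falsifies $\varphi$. Then some added clause has all its parts $G_{v_i}$ true. The first equation of (2), or rule (R1), derives $Z$ exactly when $Z\notin T_x$. So $x$ is not a solution.

(2) The coded assignment satisfies $\varphi$. Then every added clause has a false weak or strict literal on one of the copies. No such clause contributes to (2) or to (R1), and all are blocked in (R2). Making $Z$ false gives a solution.

Thus $Sol(P)\ne\emptyset$ if and only if $\varphi$ is satisfiable. An algorithm with running time $O^*((3-\varepsilon)^n)$ would decide satisfiability in time $O^*(c^m)$, where $c=(3-\varepsilon)^{b/r}<2$ does not depend on $k$. This contradicts SETH. □

## 5 Concluding Remarks

For finite ground programs over a fixed set of atoms, we have characterized the sets of fixpoints under every combination of negations that includes weak or strict negation. We have also found the largest numbers of fixpoints and of outcomes in these cases, exactly except for $g_n$. The restriction on atoms matters. The literal $\sim_w A$ has the same values as $not\sim_s not\ A$, so under the semantic equations it can be replaced with the help of two new atoms.

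The following questions remain.

(i) We have determined $g_n$ only up to a constant factor. We do not know whether $g_n/2^n$ converges.

(ii) The two bounds of *Theorem* 4.2 differ by a factor of about 2. A characterization of the sets $Out(P)$, parallel to *Theorem* 3.1, might close this gap.

(iii) Our bounds are in terms of atoms. The corresponding problem in terms of clauses, which Cholewiński and Truszczyński (1999) solved for stable models, is not treated here.
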